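# On The Continuous-Time Limits Of Sign Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sign net, each of finitely many processors moves up or down by a step $h$, according to the sign of an affine combination of all the states. We determine exactly which curves such nets can trace as $h\to0$. With rational weights, they are the Lipschitz curves that are computable in the limit and begin with a linear segment. With real weights, the computability condition disappears. Symmetric weights suffice in both cases. Thus sign gradient descent on a quadratic function is Turing universal, and its small-step limit can project onto an exact circle or move at a noncomputable speed. For convex rational quadratics, only rational polygons occur. We also give one fixed matrix for which convergence as $h\to0$ is $\Pi^0_3$-complete.

## 1 INTRODUCTION

We consider networks whose state $x\in\mathbb R^N$ evolves by

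$$x^+=x+h\,\tau(Ax+c), \tag{1}$$

where $\tau$ replaces each coordinate by its sign, with $\tau(0)=0$. We call them *sign nets*. The output is a linear function $Cx$ of the state.

In their paper on the universality of recurrent nets, Siegelmann and Sontag [16, §1.2] announce that systems of this kind, with $h=1$ and an input line, are universal too. They observe that (1) is Euler's method for the differential equation

$$\dot x=\tau(Ax+c), \tag{2}$$

and take this as a hint that Turing machines can be simulated in continuous time.

We ask what happens when the step is actually sent to zero. *Which curves are limits of the outputs of a fixed sign net?*

The right side of (2) takes finitely many values, so one might expect polygons. One might expect this all the more when $A$ is symmetric. Then (1) is *sign gradient descent* [2], $x^+=x-h\,\tau(\nabla f(x))$, on the quadratic loss $f(x)=-\frac12x^TAx-c^Tx$.

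We show that the expectation is correct for convex rational losses, and fails badly in general:

| Weights | Limit curves |
|---|---|
| rational, convex loss | rational polygons |
| rational, symmetric or not | Lipschitz, initially linear, limit-computable |
| real, symmetric or not | Lipschitz, initially linear |

Each row is an exact characterization.

### 1.1 RELATED WORK

Limits of Euler polygons solve the differential inclusion that Filippov [6] associates with a discontinuous equation. Where several discontinuity surfaces meet, this inclusion may have many solutions. Dieci and Elia [5] and Jeffrey, Kafanas and Simpson [10] study which one is selected when two surfaces meet. The latter authors find that the speed selected by Euler's method varies erratically with the data. We know of no earlier description of all possible limits.

Noncomputable behavior is known for other classes of differential equations [3, 13]. Exact trajectories of piecewise constant systems can decide arithmetical sets by crossing infinitely many boundaries in finite time [1]. The universal equations of Rubel [14] and of Bournez and Pouly [4] have solutions that approximate any continuous function to a prescribed accuracy. Here the curve is obtained exactly, from a fixed initial state, as the limit of the numerical method.

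Symmetry usually obstructs computation. Symmetric threshold nets end in cycles of length at most two [8]. Šíma, Orponen and Antti-Poika [17] make symmetric saturated-linear nets universal by supplying an *external* clock. We borrow their idea of using a clock to give a direction to symmetric connections, but our nets generate the clock themselves. Parallel chip-firing, a close relative of (1), is universal on an *infinite* graph [7], whereas our nets are finite.

We also borrow the idea of storing a counter as a phase difference, familiar from hybrid automata [9], and the base-4 Cantor encoding of [16].

### 1.2 CONSEQUENCES AND FUTURE WORK

There is a rational quadratic on which sign gradient descent converges as $h\to0$, and whose limit, projected to a plane, waits one unit of time and then runs around a circle forever. For another, the limiting speed is Chaitin's number $\Omega$.

At a fixed step size, our construction simulates any counter machine with quadratic slowdown. Hence it is undecidable whether a given coordinate stays bounded under sign gradient descent on a rational quadratic.

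Our losses are indefinite, and our nets start from an exactly specified state. We do not determine which limits can persist on an open set of initial states. We also leave open the case of convex losses with irrational weights.

Section 2 states the result. Sections 3 and 4 give the simulation of counter machines, and Section 5 applies it to build a universal net. Sections 6 and 7 complete the three characterizations.

## 2 STATEMENT OF RESULT

A *curve* is a continuous map $\gamma:[0,\infty)\to\mathbb R^d$ with $\gamma(0)=0$. It is

- *initially linear* if $\gamma(t)=t\alpha$ on some interval $[0,\delta]$, with $\delta>0$ and $\alpha\in\mathbb R^d$;
- a *rational polygon* if it has finitely many affine pieces, with rational slopes and breakpoints;
- *limit-computable* if it is the pointwise limit of a recursive sequence of rational polygons. No rate of convergence is required.

**Definition 2.1** A *sign net* is a triple $(A,c,C)$ with $A\in\mathbb R^{N\times N}$, $c\in\mathbb R^N$ and $C\in\mathbb R^{d\times N}$. Its *Euler polygon* with step $h>0$ is given by $x_h(0)=0$ and

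$$x_h(t)=x_h(nh)+(t-nh)\,\tau(Ax_h(nh)+c),\qquad nh\le t\le(n+1)h .$$

The net *draws* $\gamma$ if $Cx_h\to\gamma$ as $h\to0$ through all positive reals. It is *convergent* if the whole state $x_h$ has a limit. It is *rational* if $A,c,C$ are rational, *symmetric* if $A=A^T$, and *convex* if $A$ is symmetric and negative semidefinite. □

The polygons are uniformly Lipschitz, so pointwise and locally uniform convergence agree. Other initial states can be absorbed in $c$ by a translation.

**Theorem 1** *Let $\gamma$ be a curve.*

*(a) Some rational net draws $\gamma$ if and only if $\gamma$ is Lipschitz, initially linear and limit-computable.*

*(b) Some real net draws $\gamma$ if and only if $\gamma$ is Lipschitz and initially linear.*

*(c) Some rational convex net draws $\gamma$ if and only if $\gamma$ is a rational polygon.*

*In each case the net can be chosen symmetric and convergent.*

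The idea for (a) and (b) is to hide a computer in fluctuations that vanish with $h$. The computer measures the step size by counting steps until an alarm rings. It then steers the output along an approximation to $\gamma$. A smaller step gives it time to find a better approximation.

Symmetry makes unbounded memory difficult. A processor that watches a large counter moves at full speed, and its displacement acts back on the counter. The steady part of this reaction can be cancelled, but every zero test leaves a permanent impulse. We therefore use heads that shuttle between two receding walls, so that successive impulses cancel. A counter is the lag of one head behind another.

## 3 PRELIMINARIES

### 3.1 COUNTER MACHINES

A *counter machine* has a finite control, finitely many nonnegative counters that start at zero, and finitely many *alarms*. Alarm $i$ is an input bit that is off before some step $m_i$ and on from that step onward.

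At step $s=0,1,\dots$, the machine reads the alarms and sees which counters are zero. It then changes state, changes each counter by at most one, and emits $\varepsilon_s\in\{-1,0,1\}$. Such machines compute all recursive functions [11]. Several can be run in parallel by taking the product of their controls.

The *trace of a run at scale $\eta$* is the scalar curve with slope $\varepsilon_s$ on $[\eta s^2,\eta(s+1)^2]$.

### 3.2 A SIMULATION THEOREM

**Theorem 2** *For every counter machine $\mathcal M$ there are a rational symmetric matrix $A$, a rational row $C$ and an integer $P\ge2$ with the following property.*

*Assign a number $a_i>0$ to each alarm. Then there is a bias $c$, with entries among $0$, $1$ and the $a_i$, such that for every $h>0$ the net $(A,c,C)$ simulates a run of $\mathcal M$, reaching step $s$ after $O(s^2+1)$ iterations. Put $\eta=Ph/2$, and let $Y_h$ be the trace of this run at scale $\eta$. As $h\to0$:*

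*(i) $m_i=\sqrt{a_i/\eta}+O(1)$, and $m_i$ takes every sufficiently large integer value;*

*(ii) $Cx_h-Y_h\to0$ locally uniformly;*

*(iii) if $Y_h$ converges, the net is convergent.*

## 4 PROOF OF THE SIMULATION THEOREM

We measure states in units of $h$, so that (1) becomes $X^+=X+\tau(AX+c/h)$. The argument of $\tau$ in a coordinate is called the *force* on that processor.

### 4.1 CLOCKS AND CONSTANTS

A *driven system* has the form

$$Z(0)=0,\qquad Z(n+1)=Z(n)+\tau\big(\nabla_ZQ(Z(n),n)+\beta/h\big),$$

$$Q(Z,n)=Q_0(Z,n)+\sum_i\varphi_i(n)\,\ell_i(Z).$$

Here $Q_0$ is a rational polynomial of degree at most two in $(Z,n)$. The $\ell_i$ are finitely many rational linear forms, and the $\varphi_i$ are rational sequences with a common period $P\ge2$. The parameter $\beta$ ranges over a set of nonnegative vectors with a common support.

**Lemma 4.1** *Suppose that the values $\ell_i(Z(n))$ are bounded independently of $n,h,\beta$. Then there is a rational symmetric matrix $A$, independent of $h$ and $\beta$, for which the net with bias $(\beta,0,\dots,0,1,0)$ behaves as follows. The first coordinates of $X(n+1)$ are $Z(n)+\tau(\beta)$, and each remaining coordinate is a fixed multiple of $n$, up to $O(1)$.*

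*Proof.* We first remove the periodic coefficients. Let $\kappa=1-2/P$. Let $w$ be the $P$-periodic sequence with $w(n)=(2n+1)/P-2$ for $1\le n\le P$. Then

$$|w(n)|\ge1/P,\qquad w(n+1)=w(n)-\tau(w(n))-\kappa .$$

Add processors $K_j$ for $j\in\mathbb Z/P$, and put $W_j=K_j-\kappa n+w(j)$. As long as each $K_j$ moves by $-\tau(W_j)$, we have $W_j=w(n+j)$. In that case

$$\frac1P-\frac{W_{j+1}-W_j}{2}$$

is the indicator of $n+j\equiv0\pmod P$. So each $\varphi_i(n)$ equals a fixed rational affine function of the $W_j$.

Substitute these functions in $Q$, and add $-\frac{M'}2\sum_jW_j^2$. The result is a polynomial $Q_1(U,n)$ of degree at most two, where $U=(Z,K)$. While $W_j=w(n+j)$, the forces on $Z$ are unchanged. The force on $K_j$ is $-M'W_j$ plus a fixed combination of the bounded quantities $\ell_i(Z)$. For large $M'$ its sign is $-\tau(W_j)$. By induction on $n$, the enlarged system reproduces $Z(n)$.

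Next we remove $n$ and the constants. Extend $\beta$ by zeros. Let $Q_2(U,n,e)$ be the quadratic form with $Q_2(U,n,1)=Q_1(U,n)$. Let $A$ be the Hessian of the following quadratic form in a vector $V$ and two scalars $S,T$:

$$Q_2\big(V-(S-T)\tau(\beta),\;T,\;S-T\big)+\frac\Lambda2(S+T)^2 .$$

Take $c=(\beta,1,0)$. We claim that

$$X(n+1)=(U(n)+\tau(\beta),\;n+1,\;n).$$

This holds for $n=0$, since $X(1)=\tau(c)$. If it holds for $n$, then the force on $V$ is $\nabla_UQ_1(U(n),n)+\beta/h$, as required. All coordinates of $X(n+1)$ are at most $n+1$ in absolute value. Hence the forces on $S$ and $T$ are at least $\Lambda(2n+1)-O(n+1)$, with an implied constant independent of $\Lambda$. They are positive for large $\Lambda$, which proves the claim. ∎

### 4.2 THE CONSTRUCTION

• **Stage 1: from counters to heads.** A *head automaton* has a finite control and finitely many heads. Each head moves on its own copy of $\mathbb Z$, starting at $0$. One head is the *pen*.

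For every other head, let $[-l,r]$ be the interval visited so far. We require that $r-l\in\{0,1\}$ at all times, and call this bit the *signal* of the head. In one *round*, the control reads the signals and the alarms, changes state, and moves each head by $-1$, $0$ or $1$.

To *advance* a head is to move it right if its signal is $0$, and left otherwise. Repeated advances follow the path

$$0,\,1,\,0,\,-1,\,0,\,1,\,2,\,1,\,0,\,-1,\,-2,\dots,$$

which meets the requirement. The *age* of a head is the number of advances it has made. Write $\Delta_s=s(s+1)/2$. A head whose age lies in $[\Delta_s,\Delta_{s+1})$ has signal $s\bmod2$.

We simulate $\mathcal M$ with the pen, a reference head $0$, and one head $i$ for each counter $v_i$. At the start of step $s$, head $0$ will have age $\Delta_s$, and head $i$ will have age $\Delta_s-v_i$. Since $0\le v_i\le s$, these two heads have the same signal exactly when $v_i=0$. The control can therefore find the transition of $\mathcal M$, including the counter changes $\delta_i$. It proceeds as follows.

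1. In the first round, it advances the heads with $\delta_i=-1$.
2. In the second round, it advances head $0$ and the heads with $\delta_i\le0$.
3. It then advances all heads other than the pen, for as long as the signal of head $0$ remains $s\bmod 2$. This takes $s$ rounds.

Head $0$ advances $s+1$ times and head $i$ advances $s+1-\delta_i$ times, so the invariant is preserved. In each of these $s+2$ rounds the pen moves by $\varepsilon_s$. Step $s$ thus starts at round $s(s+3)/2$.

• **Stage 2: from heads to a driven system.** Encode the control state by *state bits*, with the initial state encoded by zeros. Take one *sensor bit* for each signal and each alarm.

On these inputs build an acyclic circuit of NOR gates. It has a gate for each bit of the next state. For each head and each direction, it also has a gate that is false exactly when the head is to move in that direction. Add the following nodes, recalling that a NOR with one input is a negation.

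- For each state bit, add a *buffer*, with wires from the next-state gate to the buffer and from the buffer to the state bit.
- For each head, each $j\in\mathbb Z/3$ and each direction $\pm$, add a *driver*, with one wire from the gate for that head and direction.

Every node becomes a processor, called a *bit*, with $0$ meaning false and $2$ meaning true.

Each head becomes three processors $p_0,p_1,p_2$. Between rounds, all three equal twice the position of the head. Each head other than the pen also has two *walls* $L,R$, and we write

$$\lambda=n-L,\qquad\rho=n-R.$$

Alarm $i$ becomes two processors $b,b'$. The entries of $\beta$ at these two are $a_i$. All entries of $\beta$ outside the alarms are zero.

The polynomial $Q_0$ is the sum of the following terms, where $M$ is a large constant.

| For each | Term |
|---|---|
| bit $z$ | $-Mz^2/2$ |
| wire from $z$ to $z'$ | $-7zz'$ |
| driver $z$ of type $(j,\pm)$ | $\pm3z(p_j-p_{j+1})$ |
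| head with walls | $(\rho-\lambda)p_0-\frac12(\rho^2+\lambda^2)-\frac32(\rho+\lambda)$ |
| alarm | $-nb+(2-n)b'$ |
| sensor $z$ | $zD/10$, with $D=\rho-\lambda$ or $D=b'-b$ |

We now choose the periodic terms and verify the behavior. The verification is one induction on $n$, with these invariants:

- Bits and head processors move by $\pm1$ at every step.
- At even times, every bit is $0$ or $2$, and the three processors of a head differ by at most $2$.
- For each head with walls, $\rho-\lambda\in\{0,2\}$.

In particular, every bit satisfies $|z|\le3$ at all times.

*Walls.* If $z$ is the sensor of the head, the forces on $R$ and $L$ are

$$\rho+\tfrac32-p_0-\tfrac z{10}\qquad\text{and}\qquad\lambda+\tfrac32+p_0+\tfrac z{10}.$$

Since $|z|/10<1/2$, the sensor does not affect their signs. Thus $\rho$ stays fixed while $p_0\le\rho+1$, and increases by $2$ one step after $p_0$ reaches $\rho+2$. So $\rho$ records the largest even value taken by $p_0$, with a delay of one step. Likewise $-\lambda$ records the smallest. As long as the head moves as in Stage 1, $\rho-\lambda$ is therefore twice its signal, with that delay.

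*Alarms.* The forces on $b$ and $b'$ differ from $a_i/h-n$ and $a_i/h+2-n$ by less than $1/2$. Let $n^*$ be the integer in $[a_i/h-\frac12,\,a_i/h+\frac12)$. Then $b$ moves up before step $n^*$ and down after it. The same holds for $b'$ with $n^*+2$.

Whatever happens at the two exceptional steps, $D=b'-b$ is a nondecreasing integer in $[0,6]$. It is zero for $n\le n^*$ and positive for $n\ge n^*+2$.

*Beats.* The invariants bound the forces that $Q_0$ exerts on bits and head processors. They also bound the forms $z$ and $p_j-p_{j+1}$, which we take as the $\ell_i$. We may therefore add arbitrary periodic forces to the bits, and periodic forces *of sum zero* to the three processors of a head.

A sufficiently large added force dictates the move of a bit. For a head, large added forces can dictate any three moves that are not all equal. Alternatively, the forces $(\mu,H,-H-\mu)$ on $(p_j,p_{j+1},p_{j+2})$, with $H$ large, dictate the last two moves and add only $\mu$ to the force on $p_j$.

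Group the steps in pairs, called *beats*. In each beat one bit or head processor $u$ is selected. All other bits and head processors are made to move one unit and return. For a head that does not contain $u$, we use the moves $(+,+,-)$ and then $(-,-,+)$. If $u=p_j$, the other two processors of its head move in opposite directions, so the second move of $u$ can be dictated freely.

In the first step of the beat, $u$ receives the force $F$ from $Q_0$ plus a chosen constant $\mu$. Its second step is dictated, upward or downward. This gives two operations:

- $\mathrm{raise}(u,\mu)$ adds $2$ to $u$ if $F+\mu>0$, and leaves it unchanged if $F+\mu<0$.
- $\mathrm{lower}(u,\mu)$ subtracts $2$ from $u$ if $F+\mu<0$, and leaves it unchanged if $F+\mu>0$.

*Erasing a bit.* Choose $M$ larger than the bound on all contributions to $F$ other than $-Mz$. Then $\mathrm{lower}(z,M)$ sets $z$ to $0$. The dictating forces are chosen after $M$.

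*Writing a bit.* Suppose that $z$ and all its successors along wires are $0$.

If $z$ is a sensor, use $\mathrm{raise}(z,-1/20)$. This makes $z$ true exactly when $D>0$.

Otherwise use $\mathrm{raise}(z,7)$. The total force is $7-7\sum z'$, summed over the predecessors $z'$, plus a term of absolute value at most $6$ if $z$ is a driver. It is at least $1$ when all predecessors are false, and at most $-1$ otherwise. So $z$ becomes their NOR.

*Driving a head processor.* Suppose that all drivers are $0$, except possibly one driver $z$ of type $(j,\pm)$. For type $(j,+)$ use $\mathrm{raise}(p_j,-3)$, and for type $(j,-)$ use $\mathrm{lower}(p_j,3)$. The total force is $\pm3(z-1)$ plus a wall term equal to $0$ or $2$. So $p_j$ moves by $\pm2$ if $z$ is true, and stays in place otherwise.

*A round.* At the start of a round, all bits other than the state bits are $0$. The schedule is:

1. Write the sensors, and then the gates in topological order.
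2. For each driver in turn, write it, drive its head processor, and erase it.
3. Erase the sensors and state bits, and write the buffers.
4. Erase the gates, write the state bits, and erase the buffers.

Every bit is written while it and its successors are $0$. In part 2, the three processors of a moving head are displaced one after another by the same amount. The walls catch up before the next round begins. Finally, each state bit receives the double negation of its next-state gate.

Thus the schedule executes one round of the head automaton and preserves the invariants. It has a fixed length of $P$ steps and does not depend on the data, so the added forces are $P$-periodic. Lemma 4.1 now supplies $A$ and $c$.

### 4.3 PASSING TO THE LIMIT

The alarms are read for step $s$ at iteration $Ps(s+3)/2+O(1)$. This gives the estimate in (i). The gaps between readings tend to infinity, and $n^*$ takes every large integer value as $h\to0$. Hence so does $m_i$.

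Let $C$ select the processor $p_0$ of the pen and multiply it by $P/2$. Then

$$Cx_h\big(\eta s(s+3)\big)=\eta\sum_{r<s}(2r+4)\varepsilon_r+O(h),\qquad Y_h(\eta s^2)=\eta\sum_{r<s}(2r+1)\varepsilon_r .$$

On a bounded time interval, $\eta s=O(\sqrt h)$. Both curves are uniformly Lipschitz, so (ii) follows.

For (iii), we check the coordinates of $x_h$ in turn.

- The bits tend to $0$.
- A head with walls visits $O(\sqrt n)$ cells in $n$ iterations. So its processors tend to $0$, and its walls tend to $t$.
- The processors of alarm $i$ tend to $\min(t,2a_i-t)$.
- The processors added in Lemma 4.1 tend to linear functions.
- The three processors of the pen equal $2Y_h/P+o(1)$.

This proves Theorem 2. ∎

**Remark 4.2** After the first iteration no force is ever zero, except possibly once at each alarm processor, where the resulting move does not matter.

## 5 THE UNIVERSAL NET

**Theorem 3** *There are a rational symmetric matrix $A$ and a rational row $C$ such that every scalar $1$-Lipschitz curve vanishing near $0$ is drawn by a convergent net $(A,c,C)$. If the curve is limit-computable, $c$ can be chosen rational.*

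*Proof.* We apply Theorem 2 to a machine with two alarms, taking $a_1=a$ and $a_2=\theta^2a$ with $1<\theta\le2$. The alarms ring at steps $m$ and $m'=\theta m+O(1)$, and $\eta m^2\to a$.

*The machine.* Let $\Phi(k,j)$ be a total recursive function, specified below, whose value is a word of length $k^2$ over $\{-1,0,1\}$. Fix a counter subroutine that finds letter $i$ of $\Phi(k,j)$, preserves $k,j,i$, and clears its work counters. The machine emits $0$ except where stated, and works in three phases.

1. It counts the steps up to each alarm. In parallel, until the first alarm, it runs through stages $k=1,2,\dots$. Stage $k$ calls the subroutine $k$ times on every triple $(k,j,i)$ with $0\le j\le3k$ and $0\le i<k^2$. From now on, $k$ denotes the last stage completed.
2. After the second alarm, it computes $q=\lfloor m/k\rfloor$ and $j=\lfloor m'/q\rfloor$ by repeated subtraction. This takes $O(m)$ steps. Using a parallel timer, it then waits until step $Bm$, where $B$ is a sufficiently large absolute integer constant.
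3. For $i=0,\dots,k^2-1$, it finds letter $i$ of $\Phi(k,j)$ and emits that letter for $q$ steps.

As $m$ grows, $k$ tends to infinity and takes every large value. Since stage $k$ was completed, $k^4\le m$. Consequently $m'/q=\theta k+O(k^2/m)$, and

$$|j-\theta k|\le2 \tag{3}$$

for small $h$. In particular $j\le3k$. All the calls of phase 3 were therefore made $k$ times in stage $k$, so together they take at most $m/k$ steps.

*Its trace.* For a word $\omega$ of length $k^2$, let $\Gamma_\omega$ be the curve with slope $\omega_i$ on

$$\big[(B+i/k)^2,\;(B+(i+1)/k)^2\big],\qquad0\le i<k^2,$$

and slope $0$ elsewhere. Take $\omega=\Phi(k,j)$.

The emission of letter $i$ starts at step $m(B+i/k+O(1/k))$ and lasts $m(1/k+O(k^{-4}))$ steps. A bounded time interval involves $O(k)$ letters. Each contributes

$$\eta m^2\,\omega_i\Big(\tfrac2k(B+\tfrac ik)+O(k^{-2})\Big)$$

both to $Y_h$ and to $\eta m^2\,\Gamma_\omega(t/\eta m^2)$, at times that differ by $O(1/k)$. Summing, and using $\eta m^2\to a$, we get

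$$Y_h(t)-a\,\Gamma_{\Phi(k,j)}(t/a)\to0\quad\text{locally uniformly.} \tag{4}$$

*The function $\Phi$.* Let $\mathcal G$ be the set of scalar $1$-Lipschitz curves that vanish on $[0,B^2]$. Effectively enumerate the rational polygons in $\mathcal G$ as $g_1,g_2,\dots$. They are dense in $\mathcal G$ for locally uniform convergence.

We let $\theta$ name an infinite sequence of indices $\nu_1,\nu_2,\dots$ in one of two ways.

- The number $\theta=1+1/e$, with $e\ge5$, names the sequence printed by the $e$th program, if that sequence is infinite. Programs print at most one index per step.
- A number $\theta\in[4/3,2]$ names the sequence if the base-4 expansion of $\theta-1$ consists of $\nu_1$ threes, a one, $\nu_2$ threes, a one, and so on.

From $(k,j)$ we decode a finite list of indices. If $1<j/k<5/4$, round $k/(j-k)$ to the nearest integer $e$ and run program $e$ for $k$ steps.

If $j/k\ge5/4$, let $r$ be largest with $4^{r+1}\le k$. Two expansions in the digits $1,3$ that differ within the first $r$ places have values at least $\frac43 4^{-r}>4/k$ apart. So (3) determines the first $r$ digits effectively, and we read off the indices completed within them.

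In either case, when $\theta$ names a sequence and (3) holds, the list is a prefix of that sequence for all large $k$. Its length tends to infinity with $k$.

Let $\nu$ be the last index decoded. Define $\omega=\Phi(k,j)$ greedily: put $\omega_i=1$ if $\Gamma_\omega\le g_\nu$ at the left end of interval $i$, and $\omega_i=-1$ otherwise. If decoding yields no index, use the zero word.

At each endpoint, the error $|\Gamma_\omega-g_\nu|$ is at most twice the length of the longest interval so far. It is therefore $O(1/k)$ on bounded intervals, uniformly in $\nu$. By (4), if $\theta$ names a sequence with $g_{\nu_l}\to g$, then $Y_h(t)\to a\,g(t/a)$.

*Choosing the bias.* Given $\gamma$, choose a rational $a>0$ so small that $g(t)=\gamma(at)/a$ lies in $\mathcal G$. Some sequence $g_{\nu_l}$ converges to $g$, and some $\theta$ of the second kind names it. This proves the first assertion.

Now suppose that $g$ is the pointwise limit of a recursive sequence of rational polygons $\pi_l$. Enumerate the nonnegative rationals as $t_1,t_2,\dots$, and choose $\nu_l\le l$ to minimize

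$$\sum_{i\le l}2^{-i}\min\big(1,\,|g_{\nu_l}(t_i)-\pi_l(t_i)|\big).$$

By density and dominated convergence, the minimum tends to $0$. Hence $g_{\nu_l}\to g$ at all rationals, and so locally uniformly. The sequence $(\nu_l)$ is recursive, so a rational $\theta$ of the first kind names it. ∎

**Corollary 5.1** *For this fixed matrix $A$, the set of rational $c$ for which $x_h$ converges as $h\to0$ is $\Pi^0_3$-complete.*

*Proof.* Any finite sequence of sign vectors occurs for a set of $h$ defined by rational linear equalities and inequalities. On a bounded time interval, every $x_h$ is therefore a limit of polygons whose steps are rational and tend to $h$. So it suffices to state the Cauchy criterion for rational steps, which is a $\Pi^0_3$ condition.

Conversely, every $\Pi^0_3$ statement can be put effectively in the form "all the sets $E_1,E_2,\dots$ are finite," with the $E_i$ uniformly recursively enumerable [12]. Enumerate these sets together. Print $2^{-i}$ whenever $E_i$ gains an element, and print $0$ after every step of the enumeration. The resulting sequence $r_l$ converges exactly when the statement holds.

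Let program $e$ print indices of the polygons $r_l\max(0,t-B^2)$. Take $a=1$ and $\theta=1+1/e$. As $h\to0$, the length of the decoded list takes every large value. By (4) and Theorem 2, the net is convergent exactly when $r_l$ converges. ∎

## 6 RATIONAL AND REAL WEIGHTS

We prove parts (a) and (b) of Theorem 1.

*Necessity.* Suppose that $(A,c,C)$ draws $\gamma$. Each coordinate of $x_h$ is $1$-Lipschitz, so $\gamma$ is Lipschitz. For a rational net, the polygons $Cx_{1/l}(\min(t,l))$ show that $\gamma$ is limit-computable.

Choose $\delta>0$ so that $\delta\|A\|_\infty<|c_i|$ whenever $c_i\ne0$. Up to time $\delta$, a coordinate with $c_i\ne0$ moves in direction $\tau(c_i)$. A coordinate with $c_i=0$ moves in direction $\tau((Ax)_i)$. Neither rule changes when $x$ is multiplied by a positive number.

Hence there is one polygon $X$, independent of $h$, with $x_h(t)=hX(t/h)$ for $t\le\delta$. It follows that

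$$x_h(t)=\frac t\delta\,x_{h\delta/t}(\delta),\qquad0<t\le\delta .$$

Applying $C$ and letting $h\to0$ gives $\gamma(t)=(t/\delta)\gamma(\delta)$.

*Sufficiency.* Direct sums of nets preserve symmetry and convergence, and allow linear combinations of outputs. We may therefore take $d=1$ and write

$$\gamma(t)=\alpha t+K\gamma_0(t),$$

where $K$ is a positive integer and $\gamma_0$ is $1$-Lipschitz and vanishes near $0$. Theorem 3 draws $\gamma_0$. The net with $A=0$, $c=1$, $C=\alpha$ draws $\alpha t$. This proves (b).

If $\gamma$ is limit-computable, then $\alpha=\gamma(\delta)/\delta$ for a small rational $\delta$. So $\alpha$ is the limit of a recursive sequence of rationals, and $\gamma_0$ is limit-computable. It remains to draw $\alpha t$ with rational weights. After rescaling the output, we may assume $0\le\alpha\le1$.

Choose a recursive sequence of integers $0\le i_k\le k$ with $i_k/k\to\alpha$. We use a machine without alarms that runs two processes. The first repeatedly emits a block of $i_k$ ones and $k-i_k$ zeros, with $O(1)$ overhead per block. The second prepares the values for $k+1$ in a spare bank of counters. When these are ready, the banks exchange roles at the end of the current block.

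Every $k$ is used at least once and finitely often. So the block in use at step $s$ has length $O(\sqrt s)$, and the block averages tend to $\alpha$. Hence $\sum_{r<s}\varepsilon_r=\alpha s+o(s)$. Summation by parts gives

$$\sum_{r<s}(2r+1)\varepsilon_r=\alpha s^2+o(s^2).$$

Thus $Y_h(t)\to\alpha t$, and Theorem 2 completes the proof of (a). ∎

## 7 CONVEX LOSSES

We prove part (c). The one-processor nets with $(A,c)=(0,1)$ and $(A,c)=(-1,a)$, for $a>0$, are convex. They converge to $t$ and $\min(t,a)$. Every rational polygon is a rational combination of such functions with rational $a$.

For the converse we use a theorem of Sharifnassab, Tsitsiklis and Golestani.

**Fact 7.1** ([15]) *Let $\Psi$ be a maximum of finitely many affine functions on a Euclidean space. The solution of $\dot w\in-\partial\Psi(w)$, $w(0)=0$, is unique and has finitely many affine pieces. There is a constant $K$ with the following property. If*

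$$\tilde w(t)=\int_0^t\zeta(u)\,du+U(t),\qquad\zeta(t)\in-\partial\Psi(\tilde w(t)),$$

*with $U$ right-continuous and $U(0)=0$, then $\|\tilde w(t)-w(t)\|\le K\sup_{u\le t}\|U(u)\|$.*

Let a rational convex net draw $\gamma$. Write $A=-G^TG$, and put $\Psi(w)=\|c-G^Tw\|_1$. For every $x$,

$$G\,\tau(Ax+c)\in-\partial\Psi(Gx).$$

So Fact 7.1 applies to $\tilde w(t)=Gx_h(h\lfloor t/h\rfloor)$, with $U=O(h)$. The force vector $y_h=Ax_h+c$ therefore stays within $O(h)$ of $y=c-G^Tw$, which has finitely many affine pieces.

We define times $0=t_0<t_1<\cdots$ inductively, with $t_i$ and $y(t_i)$ rational. Let $J$ be the set of coordinates of $y$ that vanish on a right neighborhood of $t_i$. Let $t_{i+1}$ be the first later time at which a coordinate outside $J$ vanishes, or $\infty$ if there is none.

Between $t_i$ and $t_{i+1}$, the forces outside $J$ have constant signs, apart from $O(1)$ iterations at each end. While these signs are constant, the next value of $(y_h/h)_J$ is a function of its current value.

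On a right neighborhood of $t_i$, the vector $(y_h/h)_J$ is bounded. At the iteration times it lies in a translate of a fixed lattice, because $A$ is rational. It thus has only $O(1)$ possible values there. For small $h$, it enters a cycle of length $O(1)$ within $O(1)$ iterations. The cycle persists until time $t_{i+1}-O(h)$, or forever if $t_{i+1}=\infty$. Therefore

$$x_h(t)=x_h(t_i)+(t-t_i)v_h+O(h)$$

between $t_i$ and $t_{i+1}$, where $v_h$ lies in a fixed finite set of rational vectors.

Let $h\to0$ along a sequence on which $v_h$ has a constant value $v$. On this interval, $y$ then has the rational slope $Av$, and $\gamma$ has the rational slope $Cv$. If $t_{i+1}$ is finite, it is the zero of a nonconstant rational affine function. So $t_{i+1}$ and $y(t_{i+1})$ are rational, which continues the induction.

Each finite $t_{i+1}$ is the right end of a maximal interval on which some coordinate of $y$ is nonzero. There are finitely many such intervals, so the process stops. Hence $\gamma$ is a rational polygon, and Theorem 1 is proved. ∎
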